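\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bbm}
\usepackage[round]{natbib}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbbm 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Maj}{\operatorname{Maj}}

\begin{document}

\title{\bf L-OPH: Beating the Monte Carlo Rate in Jaccard Hashing,\\ with a Lower Bound for All Collision Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Minwise hashing (MinHash) estimates the Jaccard similarity of two sets by the fraction of collisions among $K$ aligned hash values. Densified One Permutation Hashing (OPH), SuperMinHash, C-MinHash and C-OPH reduce the cost or the variance of this estimator, but their error guarantees on sparse data remain of order $K^{-1/2}$. We ask how accurate a collision estimator can be.\\

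\noindent For high-dimensional pairs whose union has at most $f\geq3$ elements, we prove that the optimal mean absolute error is, up to absolute constant factors,
\[
K^{-\frac12-\Theta\left(1/\log(2+f/\log K)\right)}.
\]
Thus the Monte Carlo rate can be beaten by an unbounded factor exactly when $f=K^{o(1)}$, and by a power of $K$ exactly when $f=O(\log K)$. For $f=o(\log K)$ the optimal error is $K^{-1+o(1)}$. The upper bound is attained for all $f$ by one unbiased densification scheme, L-OPH (Lattice OPH), in which every element circulates through the bins with its own random stride. A variance analysis cannot detect this gain, since the worst-case mean square error of every scheme is $\Omega(1/K)$.\\

\noindent The lower bound allows arbitrary correlation and bias, and hash functions that do not come from permutations. It rests on a dimension-free stability theorem: a hash whose collision probabilities are within $\eps$ of the Jaccard similarity agrees with a minwise hash, on random dense sets and their subsets, with probability $1-O(\eps)$.
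\end{abstract}

\section{Introduction}\label{sec:intro}

Large-scale search and learning systems often replace a binary data vector by a short list of hash values. We identify a vector in $\{0,1\}^D$ with its support, a non-empty subset of $[D]=\{1,\dots,D\}$. The Jaccard similarity of two such sets is
\[
J=J(A,B)=\frac{|A\cap B|}{|A\cup B|}.
\]
MinHash \citep{Broder97,BCFM00} records the first element of a set under each of $K$ independent permutations, and estimates $J$ by
\begin{equation}\label{eqn:est}
\hat J(A,B)=\frac1K\sum_{k=1}^K\one\{h_k(A)=h_k(B)\}.
\end{equation}
Only hash values in the same position are compared. This \emph{alignment} makes $1-\hat J$ a Hamming distance and $\hat J$ an inner product, so the sketches can be passed to hash tables and linear models. It is the reason for hashing even sets with far fewer than $K$ elements, which could otherwise be stored outright. MinHash has variance $J(1-J)/K$, and much work has gone into getting more accuracy from the same $K$ positions.

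\subsection{Densification and Circulant Permutations}

One Permutation Hashing (OPH) \citep{LOZ12} splits the coordinates into $K$ bins and takes one hash value from each. Sparse sets leave bins empty, and a \emph{densification} rule must fill them. The rules of \citet{SL14}, \citet{Shrivastava17} and \citet{LLZ19} successively lowered the variance. C-MinHash \citep{CMH} lowers the variance of MinHash by using circulant shifts of one permutation; see \citet{Kang26} for a recent analysis. C-OPH \citep{COPH}, the starting point of this paper, applies those shifts inside the bins to improve densification once more. In a parallel line, fast similarity sketching \citep{DKT17} and SuperMinHash \citep{Ertl17} let each element visit several bins. SuperMinHash has about half the variance of MinHash when $1\ll|A\cup B|\ll K$.

These results compare particular schemes by the constant in front of $1/K$. They leave open whether the error of (\ref{eqn:est}) has to be of order $K^{-1/2}$ at all.

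\subsection{Lattice Rules and Min-Wise Independence}

Our construction uses known ingredients. \citet{BP10} place the priorities of an element in an arithmetic progression, in order to compute fingerprints quickly. They use a short segment of a progression modulo a large prime, and obtain the rate $K^{-1/2}$ from pairwise independence. We use a full period modulo $K$, which makes (\ref{eqn:est}) a discrete form of a randomly shifted lattice rule \citep{CP76}. Averaging over the generator of such a rule is a standard technique; see, e.g., \citet{KKNU19}. That pairwise independent sums can typically be much smaller than their standard deviation was shown by \citet{Janson88}, and the same effect underlies median lattice rules \citep{GL22}. Our concern is the size of this effect as the dimension $|A\cup B|$ grows, and whether any other sketch can do better.

For the converse, the closest result is that of \citet{BM01}, who proved that a scheme whose collision probability is \emph{exactly} $J$ is equivalent to a min-wise independent family. A lower bound on the error has to allow bias. We therefore need a robust version of their theorem, with no loss depending on the number of elements.

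\subsection{Summary of Contributions}

An \emph{aligned sketch} of length $K$ is a random tuple $(h_1,\dots,h_K)$ of maps from non-empty subsets of $[D]$ to arbitrary labels. Nothing is assumed about its distribution. We measure accuracy by the mean absolute error (MAE), the measure reported in the real-data experiments of \citet{CMH}. Define
\[
\eps^*(K,f)=\inf\ \max_{|A\cup B|\leq f}\E\big|\hat J(A,B)-J(A,B)\big|,
\]
where the infimum is over all aligned sketches on $[D]$ of length at most $K$.

\begin{theorem}\label{theo:main}
There are absolute constants $c,C>0$ such that, for all $K\geq2$, $f\geq3$ and $D\geq\max\{f,2K+1\}$,
\[
c\,K^{-\frac12-\frac CL}\ \leq\ \eps^*(K,f)\ \leq\ C\,K^{-\frac12-\frac cL},\qquad L=\log\Big(2+\frac f{\log K}\Big).
\]
Moreover, $\eps^*(K,f)=K^{-1+o(1)}$ if $K\to\infty$ and $f=o(\log K)$. Both upper bounds are attained by L-OPH (Algorithm~\ref{alg:LOPH}), with the number of bins set to the largest prime not exceeding $K$.
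\end{theorem}

As $K\to\infty$, the theorem locates two thresholds:
\begin{enumerate}
\item The optimal error is $o(K^{-1/2})$ if and only if $f=K^{o(1)}$.
\item The optimal error is $K^{-1/2-\Omega(1)}$ if and only if $f=O(\log K)$.
\end{enumerate}
L-OPH does not need to know $f$. It is unbiased, has the same variance as SuperMinHash, and sketches $A$ in expected time $O(|A|+K\log K)$. We analyze it in Section~\ref{sec:LOPH}. Section~\ref{sec:lower} proves the stability theorem (Theorem~\ref{theo:stable}) and the lower bounds, and Section~\ref{sec:practice} discusses implementation.

\section{Background: Densified OPH and the Monte Carlo Rate}\label{sec:pre}

Fix a pair with $0<J<1$ and $|A\cup B|=f$, and let $K\to\infty$ with $D\geq K^2$. With probability tending to one, the $f$ elements fall in different bins. The schemes of \citet{Shrivastava17}, \citet{LLZ19} and \citet{COPH} then let each empty bin choose its source bin independently. The collision count is a Binomial$(K-f,J)$ variable plus a constant, whatever permutations are used inside the bins. The MAE is therefore at least of order $K^{-1/2}$. SuperMinHash is a Latin hypercube sample, so its error is also asymptotically normal on this scale \citep{Owen92}. To change the rate, we will apply the circulant structure \emph{across} bins.

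Throughout, logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. We use two standard inequalities. If $g=\sum_T\hat g(T)\prod_{y\in T}\chi_y$ is a real function of independent uniform signs $\chi_y$, hypercontractivity \citep{Bonami70,ODonnell14} states that
\begin{equation}\label{eqn:bonami}
(\E g^4)^{1/2}\leq\sum_T3^{|T|}\hat g(T)^2.
\end{equation}
For a bounded random variable $X$ that is not identically zero, H\"older's inequality gives
\begin{equation}\label{eqn:holder}
\E|X|\geq(\E X^2)^{3/2}\big/(\E X^4)^{1/2}.
\end{equation}

\section{L-OPH: Lattice One Permutation Hashing}\label{sec:LOPH}

\subsection{Approach: One Stride per Element}

Let $K$ be prime, and index the bins by $\Z_K=\{0,\dots,K-1\}$. Every $x\in[D]$ receives a starting bin $\beta_x\in\Z_K$, a stride $d_x\in\Z_K\setminus\{0\}$, and tie-breakers $\xi_{x,k}\in[0,1)$. These are uniform, independent, and shared by all sets. Round $0$ of Algorithm~\ref{alg:LOPH} is OPH with independent bin assignments. The later rounds perform the densification.

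\begin{algorithm}[h]
\KwIn{Non-empty set $A\subseteq[D]$; prime $K$; shared randomness $\beta,d,\xi$}
\KwOut{Hash values $h_k(A)$, $k\in\Z_K$}
Mark every bin as empty, and set $t\leftarrow0$\;
\While{some bin is empty}{
Each $x\in A$ visits bin $\beta_x+td_x \bmod K$\;
Each empty bin $k$ that is visited stores as $h_k(A)$ its visitor $x$ with the smallest $\xi_{x,k}$\;
$t\leftarrow t+1$\;
}
\caption{Lattice One Permutation Hashing (L-OPH)}\label{alg:LOPH}
\end{algorithm}

Put $a_x=d_x^{-1}$ and $b_x=-\beta_xd_x^{-1}$ in $\Z_K$. These are independent and uniform on $\Z_K\setminus\{0\}$ and $\Z_K$, respectively. Element $x$ visits bin $k$ in round $u_x(k)=a_xk+b_x\bmod K$, so
\begin{equation}\label{eqn:priority}
h_k(A)=\operatorname*{arg\,min}_{x\in A}\ \big(u_x(k)+\xi_{x,k}\big).
\end{equation}

As an example, let $A=\{1\}$, $B=\{1,2\}$ and $K>2$. For $u,v\in\{0,\dots,K-1\}$ we have $K\one\{u<v\}=((u-v)\bmod K)+v-u$. If the two strides differ, each of $u_1(k)$, $u_2(k)$ and $u_1(k)-u_2(k)$ runs through $\Z_K$. Element $1$ then arrives strictly first in $(K-1)/2$ bins, there is one tie, and $|\hat J-J|=1/(2K)$. The strides coincide with probability $1/(K-1)$. This rare event carries almost all of the variance, and the MAE is $O(1/K)$.

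\subsection{Theoretical Analysis}

\begin{lemma}\label{lemma:var}
L-OPH is unbiased, and its variance equals that of SuperMinHash. In particular, $Var[\hat J]\leq J(1-J)/K$.
\end{lemma}
\begin{proof}
For fixed $k$ the priorities in (\ref{eqn:priority}) are i.i.d.\ and continuous, which gives unbiasedness. SuperMinHash is (\ref{eqn:priority}) with each $u_x$ an independent uniform permutation of $\Z_K$. In both schemes, for $k\neq l$, the pair $(u_x(k),u_x(l))$ is uniform over pairs of distinct values, independently over $x$. So the variances agree. \citet[Eqs.~(6)--(7)]{Ertl17} shows that this variance is $\alpha J(1-J)/K$ with $0\leq\alpha<1$ whenever $|A\cup B|>1$.
\end{proof}

Now fix a pair, and relabel so that $A\cup B=[f]$ with $f\geq2$. Let $\omega=e^{2\pi i/K}$. For a function $G$ on $\Z_K^f$, write $\hat G(\nu)=\E_u[G(u)\omega^{-\nu\cdot u}]$ with $u$ uniform, and $\|\hat G\|_p=(\sum_\nu|\hat G(\nu)|^p)^{1/p}$. The following is the usual averaging argument for lattice rules.

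\begin{lemma}\label{lemma:lattice}
If $\hat G(0)=0$ and $1\leq p\leq2$, then $\E\big|\frac1K\sum_kG(ka+b)\big|\leq(K-1)^{-1/p}\|\hat G\|_p$.
\end{lemma}
\begin{proof}
The average equals $\sum_{\nu\cdot a=0}\hat G(\nu)\omega^{\nu\cdot b}$. Given $a$, its expected modulus is at most
\[
\Big(\sum_{\nu\cdot a=0}|\hat G(\nu)|^2\Big)^{1/2}\leq\Big(\sum_{\nu\cdot a=0}|\hat G(\nu)|^p\Big)^{1/p}.
\]
Since $\Pr[\nu\cdot a=0]\leq1/(K-1)$ for $\nu\neq0$, Jensen's inequality finishes the proof.
\end{proof}

Let $W_x(u)=\prod_{y\neq x}\one\{u_y>u_x\}$ indicate that $x$ arrives strictly first. Set $\tau(t)=(K-1-t)/K$ and $\phi(t,v)=\one\{v>t\}-\tau(t)$, so that $\phi$ has mean zero in $v$. Expanding the product gives
\[
W_x=\sum_{T\subseteq[f]\setminus\{x\}}W_{x,T},\qquad W_{x,T}(u)=\tau(u_x)^{f-1-|T|}\prod_{y\in T}\phi(u_x,u_y).
\]
The terms with small $T$ have small Fourier norm, and those with large $T$ have small total variance. For $\nu\in\Z_K$ let $|\nu|=\min\{\nu,K-\nu\}$, and define
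\[
\Lambda_p=\Big(1+\sum_{\nu\neq0}(2|\nu|)^{-p}\Big)^{1/p}.
\]
Then $\Lambda_1\leq2+\log K$, while $\Lambda_p\leq1+\zeta(p)$ for $p>1$, uniformly in $K$.

\begin{lemma}\label{lemma:split}
For $1\leq p\leq2$ we have $\|\hat W_{x,T}\|_p\leq\Lambda_p^{|T|+1}$. For $m\geq1$, the tail $H_x=\sum_{|T|\geq m}W_{x,T}$ satisfies $\E H_x^2\leq2^{-m}/f+1/K$.
\end{lemma}
\begin{proof}
We use $|1-\omega^\nu|\geq4|\nu|/K$. The function $\psi=\tau^{f-1-|T|}$ is monotone with values in $[0,1]$, so its variation around the cycle is at most $2$. Summation by parts gives $|\hat\psi(\nu)|\leq1/(2|\nu|)$ for $\nu\neq0$. Hence $\|\hat\psi\|_p\leq\Lambda_p$. Also, for $\nu\neq0$,
\[
\frac1K\sum_v\phi(t,v)\omega^{-\nu v}=\frac{\omega^{-\nu(t+1)}-1}{K(1-\omega^{-\nu})}.
\]
This is a combination of two characters of $t$, with coefficients of total modulus at most $1/(2|\nu|)$. Multiplication by a character translates the Fourier transform. So, for fixed non-zero frequencies $(\nu_y)_{y\in T}$, the $\ell_p$ norm of $\hat W_{x,T}$ over $\nu_x$ is at most $\Lambda_p\prod_{y\in T}(2|\nu_y|)^{-1}$. The coefficient vanishes if $\nu_y=0$ for some $y\in T$, or if $\nu_y\neq0$ for some $y\notin T\cup\{x\}$. Summing $p$-th powers proves the first claim.

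For the second, let $n=f-1$. Given $u_x$, the functions $W_{x,T}$ are orthogonal. Therefore
\[
\E H_x^2=\frac1K\sum_{i=0}^{K-1}g(i/K),\qquad g(\tau)=\tau^n\Pr[\mathrm{Bin}(n,1-\tau)\geq m].
\]
The second factor of $g$ decreases in $\tau$. Thus $g(i/K)\leq g(\tau)+(i/K)^n-((i-1)/K)^n$ for $\tau\in[(i-1)/K,i/K]$. As $g(0)=0$, we get $\E H_x^2\leq\int_0^1g+1/K$. Order $x$, $n$ red points and $n$ blue points uniformly at random. The integral is the probability that $x$ comes before all red points and after at least $m$ blue ones. This requires the first $m$ points to be blue, which has probability at most $2^{-m}$. Given that, $x$ precedes the red points with probability $1/f$.
\end{proof}

\begin{theorem}\label{theo:upper}
Let $K$ be prime and $|A\cup B|=f\geq2$. For every integer $m\geq1$ and every $1\leq p\leq2$, L-OPH satisfies
\[
\E|\hat J-J|\leq\one\{m<f\}\sqrt{\frac f{f-1}\cdot\frac{J(1-J)}{K-1}\Big(2^{-m}+\frac fK\Big)}+\frac1{(K-1)^{1/p}}\sum_{i=1}^mi\binom fi\Lambda_p^i+\frac fK.
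\]
\end{theorem}
\begin{remark}
Take $p=1$, and fix $m$ and $J\in(0,1)$. If $f\to\infty$ and $K/(f\log K)^{2m}\to\infty$, the bound is $(1+o(1))\sqrt{J(1-J)/(2^mK)}$. This is the standard deviation of MinHash with $2^mK$ permutations.
\end{remark}
\begin{proof}
Let $z_x=\one\{x\in A\cap B\}-J$, so that $\sum z_x=0$ and $\sum z_x^2=fJ(1-J)$. Put $F=\sum_xz_xW_x$. If the minimum of $(u_x(k))_{x\in[f]}$ is unique, then
\[
\one\{h_k(A)=h_k(B)\}-J=F(ka+b).
\]
Otherwise the right side is zero, and the two sides differ by at most $1$. A tie has probability at most $\sum_x\Pr[u_x=\min_{y\neq x}u_y]=f/K$. This gives the last term.

Write $F=F_{lo}+F_{hi}$ with $F_{hi}=\sum_xz_xH_x$. Both parts have mean zero, by symmetry in $x$ and $\sum z_x=0$. There are $i\binom fi$ pairs $(x,T)$ with $|T|=i-1$. Lemmas~\ref{lemma:lattice} and~\ref{lemma:split}, applied to $F_{lo}$, give the middle term.

If $m\geq f$, then $F_{hi}=0$. In general, $\E(\sum_xH_x)^2\geq0$ implies $\E H_1H_2\geq-\E H_1^2/(f-1)$. Hence
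\[
\E F_{hi}^2=\Big(\sum_xz_x^2\Big)\big(\E H_1^2-\E H_1H_2\big)\leq\frac f{f-1}J(1-J)\Big(2^{-m}+\frac fK\Big).
\]
Lemma~\ref{lemma:lattice} with exponent $2$ and Parseval's identity give the first term.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{theo:main}]
By Bertrand's postulate, the largest prime not exceeding $K$ is at least $K/2$. Fix $p\in(1,2]$ and let $C_p=2e(1+\zeta(p))$. We have $\sum_{i\leq m}\binom fi\leq\binom{f+m}m\leq(e(1+f/m))^m$. So Theorem~\ref{theo:upper} gives, for every pair with $|A\cup B|\leq f$,
\begin{equation}\label{eqn:upper}
\E|\hat J-J|\leq C\,\one\{m<f\}\,2^{-m/2}K^{-1/2}+C\big(C_p(1+f/m)\big)^mK^{-1/p}.
\end{equation}
The terms of order $\sqrt f/K$ and $f/K$ are absorbed in the second summand. With $m=f$, the bound is $C(2C_p)^fK^{-1/p}$. As $p>1$ is arbitrary, the error is at most $K^{-1+o(1)}$ when $f=o(\log K)$.

In general, let $p=4/3$, $\ell=\log K$ and $m=\lfloor c_0\ell/L\rfloor$, for a small constant $c_0\leq1$. If $m=0$, then $K^{1/L}\leq e^{1/c_0}$ and Lemma~\ref{lemma:var} suffices. Otherwise $m\geq c_0\ell/(2L)$. Using $L>1/2$, we get $1+f/m\leq(2L/c_0)(1+f/\ell)\leq(2/c_0)e^{2L}$. Hence, for $c_0$ small enough,
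\[
m\log\big(C_p(1+f/m)\big)\leq c_0\ell\big(2+2\log(2C_p/c_0)\big)\leq\ell/8.
\]
So (\ref{eqn:upper}) is at most $CK^{-1/2}(2^{-m/2}+K^{-1/8})\leq CK^{-1/2-c/L}$.
\end{proof}

\section{A Lower Bound for All Aligned Sketches}\label{sec:lower}

We first replace each hash function by a linear order, at the cost of a constant factor in the error. We then show that $K$ orders cannot choose their minima too evenly.

\subsection{Every Accurate Hash Is Close to a Minwise Hash}

A random map $h$ on the non-empty subsets of $[n]$ is \emph{$\eps$-accurate} if $|\Pr[h(A)=h(B)]-J(A,B)|\leq\eps$ for all $A,B$. Consider a partition of a set $B$ into non-empty blocks. We call $h$ \emph{exact} on this partition if, for all disjoint non-empty unions of blocks $U$ and $V$, exactly one of $h(U)$ and $h(V)$ equals $h(U\cup V)$.

\begin{lemma}\label{lemma:local}
An $\eps$-accurate $h$ is exact on any fixed partition with at most $8$ blocks with probability at least $1-C\eps$. If $h$ is exact on a partition of $B$, there is a \emph{winning block} $Q$ such that a non-empty union of blocks $U$ has $h(U)=h(B)$ if and only if $Q\subseteq U$.
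\end{lemma}
\begin{proof}
The events $h(U)=h(U\cup V)$ and $h(V)=h(U\cup V)$ have probabilities summing to at least $1-2\eps$. Their intersection has probability at most $\eps$, because $J(U,V)=0$. So exactly one of them occurs with probability at least $1-4\eps$. Take a union bound over at most $3^8$ pairs $(U,V)$.

Under exactness, disjoint unions have different labels, and repeated splitting finds a block $Q$ with $h(Q)=h(B)$. If $Q\not\subseteq U$, then $h(U)\neq h(Q)$. If $Q\subseteq U\neq B$, then $h(B\setminus U)\neq h(B)$, which forces $h(U)=h(B)$.
\end{proof}

Applying this argument to the partition into singletons would lose a factor growing with $n$. To avoid the loss, we recover the sampled element by the linearity test of \citet{BLR93}, in the Fourier form of \citet{BCHKS96}.

\begin{lemma}\label{lemma:sample}
To every map $h$ one can associate a map $w$ with $w(B)\in B$, such that the following holds. If $h$ is $\eps$-accurate and $\emptyset\neq A\subseteq B$ are fixed, then with probability at least $1-C\eps$ the statements
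\[
h(A)=h(B),\qquad w(B)\in A,\qquad w(A)=w(B)
\]
are all true or all false.
\end{lemma}
\begin{proof}
For $R\subseteq[n]$, let $G_B(R)=-1$ if $B\cap R\neq\emptyset$ and $h(B\cap R)=h(B)$, and let $G_B(R)=1$ otherwise. Write $\chi_S(R)=(-1)^{|S\cap R|}$. Let $w(B)$ be the first $x\in B$ minimizing $\Pr_R[G_B(R)\neq\chi_{\{x\}}(R)]$ for uniform $R$, and let $\delta(B)$ be the minimum. We claim that $\E\delta(B)\leq C\eps$.

Independent uniform sets $R_1,R_2,R_3$ cut $B$ into at most $8$ blocks. Given $h$, let $\eta$ be the probability that $h$ is not exact on this partition, so that $\E\eta\leq C\eps$. When $h$ is exact, $G=G_B$ agrees with $\chi_{\{x\}}$ on all Boolean combinations of the $R_i$, for any $x$ in the winning block. With $\Maj$ denoting elementwise majority, it follows that
\[
G(R_1\triangle R_2)=G(R_1)G(R_2),\quad G(R_1^c)=-G(R_1),\quad G(\Maj(R_1,R_2,R_3))=\Maj(G(R_1),G(R_2),G(R_3)).
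\]
Every argument of $G$ here is uniformly distributed. Suppose $\eta<1/20$. The first identity gives
\[
1-2\eta\leq\E[G(R_1)G(R_2)G(R_1\triangle R_2)]=\sum_S\hat G(S)^3\leq\max_S\hat G(S).
\]
So $\Pr_R[G\neq\chi_S]\leq\eta$ for some $S$, and $S\subseteq B$ because $G$ depends only on $R\cap B$. The second identity holds for $\chi_S$ with probability at least $1-3\eta>0$, so $|S|$ is odd. The third holds for $\chi_S$ with probability at least $1-5\eta>3/4$. On signs, $\Maj(r_1,r_2,r_3)=(r_1+r_2+r_3-r_1r_2r_3)/2$. Hence, for $\chi_S$, the two sides of the third identity have expected product
\[
\tfrac32(\tfrac12)^{|S|}-\tfrac12(-\tfrac12)^{|S|}=2^{1-|S|}.
\]
For $|S|\geq3$ they would agree with probability at most $5/8$. Thus $|S|=1$ and $\delta(B)\leq\eta$. In all cases $\delta(B)\leq20\eta$, which proves the claim.

Next fix $\emptyset\neq U\subseteq B$, and cut $B$ by $U$ and a uniform $R$. If $h$ is exact on this partition and $h(U)=h(B)$, the winning block lies in $U$, and so $G_U(R)=G_B(R)$. On the other hand, $R$ separates two distinct elements with probability $1/2$. Therefore
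\[
\tfrac12\Pr[h(U)=h(B),\ w(U)\neq w(B)]\leq\E\delta(U)+\E\delta(B)+C\eps\leq C\eps.
\]
Finally, let $A\neq B$, the other case being trivial. With probability at least $1-C\eps$, exactly one $U\in\{A,B\setminus A\}$ has $h(U)=h(B)$, and this $U$ has $w(U)=w(B)$. The three statements are true if $U=A$ and false otherwise.
\end{proof}

Let $\mu_q$ be the law of the subset obtained by deleting each element of the ground set independently with probability $q$. Fix $q_*=1/41$ and $\gamma=1/40$. A pair $A\subseteq B$ is a \emph{violation} for $w$ if $B\neq\emptyset$, $w(B)\in A$ and $w(A)\neq w(B)$.

\begin{lemma}\label{lemma:order}
Let $w$ be a fixed map with $w(B)\in B$ on the non-empty subsets of a finite set $V$. Draw $B\sim\mu_{q_*}$, and form $A$ by deleting each element of $B$ independently with probability $\gamma$. If $(A,B)$ is a violation with probability $\eta$, then some linear order $\prec$ on $V$ satisfies
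\[
\Pr[B\neq\emptyset,\ w(B)\neq\min\nolimits_\prec B]\leq40\eta.
\]
\end{lemma}
\begin{proof}
We use induction on $|V|$. The claim is trivial if $V=\emptyset$ or $\eta>1/40$, so assume otherwise. Put $w(\emptyset)=\bot$, and note that $A\sim\mu_{2q_*}$. Let $B'$ be a conditionally independent copy of $B$ given $A$. The pairs $(\one\{y\in B\},\one\{y\in B'\})$ are independent over $y$, with correlation $(1-2q_*)/(2-2q_*)\in(0,1/2)$. Expanding in the product Fourier basis gives $Cov[g(B),g(B')]\leq Var[g(B)]/2$ for every $g$. For a family $\mathcal F$ of probability $\alpha$, this says
\begin{equation}\label{eqn:gap}
\Pr[B\in\mathcal F,\ B'\notin\mathcal F]\geq\alpha(1-\alpha)/2.
\end{equation}
The same holds, with conditional probabilities, given $y\in A$ for a fixed $y$.

We first find the top element. Let $\alpha_y=\Pr[w(B)=y]$ for $y\in V\cup\{\bot\}$. Since $\Pr[w(A)\neq w(B)]\leq\gamma+\eta$, summing (\ref{eqn:gap}) over the values of $w$ gives
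\[
\tfrac12\big(1-\max_y\alpha_y\big)\leq\Pr[w(B)\neq w(B')]\leq2(\gamma+\eta)\leq\tfrac1{10}.
\]
So some $y$ has $\alpha_y\geq4/5$, and $y\in V$ because $\alpha_\bot\leq q_*$.

Now condition on $y\in A$. Let $\eta_y$ be the conditional probability of a violation, and let
\[
\alpha=\Pr[w(B)=y\mid y\in A]=\Pr[w(B)=y\mid y\in B]\geq4/5.
\]
By (\ref{eqn:gap}), the event $w(B)=y\neq w(B')$ has conditional probability at least $\frac25(1-\alpha)$. The event $w(B')\notin A$ has conditional probability $\gamma(1-\alpha)$. If the first occurs and the second does not, then $(A,B)$ or $(A,B')$ is a violation. Thus $(\frac25-\gamma)(1-\alpha)\leq2\eta_y$, that is, $1-\alpha\leq\frac{16}3\eta_y$. Removing the conditioning,
\[
\Pr[y\in B,\ w(B)\neq y]\leq\tfrac{16}3\cdot\tfrac{40}{39}\Pr[\text{violation},\ y\in A]\leq6\Pr[\text{violation},\ y\in B].
\]
Place $y$ first, and order $V\setminus\{y\}$ by induction. Given $y\notin B$, the pair $(A,B)$ has the prescribed law on $V\setminus\{y\}$. The total error is therefore at most $6\Pr[\text{violation},\ y\in B]+40\Pr[\text{violation},\ y\notin B]\leq40\eta$.
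\end{proof}

\begin{theorem}[Stability]\label{theo:stable}
To every map $h$ on the non-empty subsets of $[n]$ one can associate a linear order $\prec$ on $[n]$, such that the following holds. Let $h$ be $\eps$-accurate and $q\leq q_*$. Let $A\subseteq B$ be any random pair, independent of $h$, with $B\sim\mu_q$. Then
\[
\Pr\big[A\neq\emptyset,\ \one\{h(A)=h(B)\}\neq\one\{\min\nolimits_\prec B\in A\}\big]\leq C\eps.
\]
\end{theorem}
\begin{remark}
The constant does not depend on $n$, and one order serves every $q\leq q_*$. We need both facts below.
\end{remark}
\begin{proof}
Take $w$ from Lemma~\ref{lemma:sample}, and then $\prec$ from Lemma~\ref{lemma:order}. Let $\rho(q)$ be the probability, over $h$ and $B\sim\mu_q$, that $B\neq\emptyset$ and $w(B)\neq\min_\prec B$. By Lemma~\ref{lemma:sample}, every fixed pair is a violation with probability at most $C\eps$. So $\rho(q_*)\leq C\eps$.

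For $q\leq q_*$, thin $B\sim\mu_q$ to $B^-\sim\mu_{q_*}$. Each element survives independently with probability at least $40/41$. If $w(B)\neq\min_\prec B$, these two elements both survive with probability at least $1/2$. In that case, either $(B^-,B)$ is a violation or $w(B^-)\neq\min_\prec B^-$. Hence $\rho(q)\leq2(C\eps+\rho(q_*))\leq C\eps$. One more application of Lemma~\ref{lemma:sample}, to $(A,B)$, completes the proof.
\end{proof}

\subsection{How Evenly Can $K$ Orders Choose Their Minima?}

Given orders $\prec_1,\dots,\prec_K$ on $[n]$, define the discrepancy vector $e(B)\in\mathbb R^n$ by
\[
e_x(B)=\frac1K\#\{k:\min\nolimits_{\prec_k}B=x\}-\frac1{|B|}\quad\text{for }x\in B,
\]
and $e_x(B)=0$ for $x\notin B$. We need a lower bound on the \emph{first} moment of its Euclidean norm. A second moment does not suffice, since it may come from rare events, as it does for L-OPH. We handle this by letting the deletion probability depend on the orders, in the manner of Borel's growth lemma. The candidate values are $q_s=q_*\exp(-2^{-s})$ for $s=0,1,2,\dots$.

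\begin{lemma}\label{lemma:disc}
Suppose $1\leq j\leq n-1$ and
\begin{equation}\label{eqn:cond}
n\binom{n-1}j\geq2^{j+3}K.
\end{equation}
Then any $K$ orders on $[n]$ satisfy $\sum_{s\geq0}2^{-s}\,\E_{B\sim\mu_{q_s}}\|e(B)\|\geq c^j/\sqrt K$.
\end{lemma}
\begin{proof}
\emph{Smoothing.} Let $P_k(x)$ be the set of predecessors of $x$ under $\prec_k$. Let $P(x)$ be the same set for a uniformly random order. Define
\[
\Delta_x(z)=\frac1K\sum_k\prod_{y\in P_k(x)}z_y-\E\prod_{y\in P(x)}z_y.
\]
If $B$ is formed by deleting each $y$ independently with probability $z_y$, then $\E e_x(B)=(1-z_x)\Delta_x(z)$. For $0<q\leq q_*$ and $0<\theta\leq1$, take $z_y=q(1+\theta\chi_y)\in[0,1/2]$ with independent uniform signs $\chi_y$. After averaging over $\chi$, the set $B$ has law $\mu_q$. Jensen's inequality gives
\begin{equation}\label{eqn:jensen}
\E_\chi\|\Delta\|\leq2\,\E_{B\sim\mu_q}\|e(B)\|.
\end{equation}

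\emph{Fourier weights.} For $T\subseteq[n]\setminus\{x\}$, the coefficient of $\prod_{y\in T}\chi_y$ in the first term of $\Delta_x$ is $\theta^{|T|}\kappa_{x,T}$, where
\[
\kappa_{x,T}=\frac1K\sum_kq^{|P_k(x)|}\one\{T\subseteq P_k(x)\}.
\]
There are $N_i=n\binom{n-1}i$ pairs $(x,T)$ with $|T|=i$. The sum of $\kappa_{x,T}$ over them is $S_i=\sum_{t<n}q^t\binom ti$, whatever the orders are. By symmetry, the corresponding coefficient in the second term of $\Delta_x$ is $\theta^iS_i/N_i$. So the squared degree-$i$ coefficients of $\Delta_1,\dots,\Delta_n$ sum to $\theta^{2i}V_i$, where
\begin{equation}\label{eqn:Gamma}
V_i=\Gamma_i(q)-\frac{S_i^2}{N_i},\qquad\Gamma_i(q)=\sum_{x,\,|T|=i}\kappa_{x,T}^2=\frac1{K^2}\sum_{k,l,x}q^{|P_k(x)|+|P_l(x)|}\binom{|P_k(x)\cap P_l(x)|}i.
\end{equation}
All terms in the last sum are non-negative. Those with $k=l$ and $|P_k(x)|=j$ give $\Gamma_j(q)\geq q^{2j}/K$. Also $S_j^2\leq q^{2j}(1-q)^{-2j-2}\leq2^{j+1}q^{2j}$. By (\ref{eqn:cond}), we conclude that $V_j\geq\frac34\Gamma_j(q)$.

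\emph{Choice of scale.} The function $\Gamma_j$ is positive and bounded on $(0,q_*]$, so some $s\geq0$ maximizes $8^{-js}\Gamma_j(q_s)$. For this $s$,
\begin{equation}\label{eqn:scale}
\Gamma_j(q_{s+1})\leq8^j\,\Gamma_j(q_s),\qquad\Gamma_j(q_s)\geq8^{js}q_0^{2j}/K.
\end{equation}
Set $q=q_s$, $\lambda=2^{-s}$ and $\theta^2=\lambda/3$, and let $\sigma^2=\E\|\Delta\|^2=\sum_i\theta^{2i}V_i$. For every integer $t\geq0$, we have $\sum_{i\geq j}\lambda^i\binom ti\leq\lambda^j\binom tje^{\lambda t}$, because $\binom ti\leq\binom tj\binom t{i-j}$. Apply this termwise in (\ref{eqn:Gamma}), with $t=|P_k(x)\cap P_l(x)|$. Since $2t\leq|P_k(x)|+|P_l(x)|$ and $q_{s+1}=q_se^{\lambda/2}$,
\[
\sum_{i\geq j}\lambda^iV_i\leq\sum_{i\geq j}\lambda^i\Gamma_i(q_s)\leq\lambda^j\Gamma_j(q_{s+1})\leq(8\lambda)^j\Gamma_j(q_s)\leq\tfrac43\,24^j\sigma^2.
\]

\emph{Comparison of moments.} By Minkowski's inequality and (\ref{eqn:bonami}),
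\[
(\E\|\Delta\|^4)^{1/2}\leq\sum_x(\E\Delta_x^4)^{1/2}\leq\sum_i\lambda^iV_i\leq3^j\sigma^2+\tfrac43\,24^j\sigma^2\leq2\cdot24^j\sigma^2.
\]
So (\ref{eqn:holder}) gives $\E\|\Delta\|\geq\sigma/(2\cdot24^j)$. Finally, by (\ref{eqn:scale}) and $j\geq1$,
\[
\sigma^2\geq\tfrac34\,\theta^{2j}\,\Gamma_j(q_s)\geq\tfrac34\,4^s(q_0^2/3)^j/K.
\]
Together with (\ref{eqn:jensen}), this shows that the single term of index $s$ is at least $c^j/\sqrt K$.
\end{proof}

\begin{theorem}\label{theo:lower}
Suppose $1\leq j\leq n-1$ and (\ref{eqn:cond}) holds. Every aligned sketch of length at most $K$ has a pair $A,B\subseteq[n]$ with $\E|\hat J-J|\geq c^j/\sqrt K$.
\end{theorem}
\begin{proof}
Decreasing $K$ preserves (\ref{eqn:cond}) and strengthens the conclusion, so we may assume the length is $K$. Let $\eps$ be the largest MAE over pairs in $[n]$. The map $h_k$, with $k$ uniform in $[K]$, is $\eps$-accurate. Let $\prec_k$ be the order that Theorem~\ref{theo:stable} associates to $h_k$. Independently of the sketch, draw $B\sim\mu_{q_s}$ and a uniform subset $A$ of $B$. When $A\neq\emptyset$,
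\[
\sum_{x\in A}e_x(B)=\frac1K\sum_k\one\{\min\nolimits_{\prec_k}B\in A\}-J(A,B).
\]
When $A=\emptyset$ the left side is zero. Theorem~\ref{theo:stable} therefore gives $\E|\sum_{x\in A}e_x(B)|\leq C\eps$.

The entries of $e(B)$ sum to zero. So, given the sketch and $B$, the sum over $A$ has the form $\frac12\sum_x\pm e_x(B)$ with independent uniform signs. By (\ref{eqn:bonami}) and (\ref{eqn:holder}), its expected modulus is at least $\|e(B)\|/6$. Thus $\E\|e(B)\|\leq C\eps$ for every $s$. Multiply by $2^{-s}$, sum over $s$, and apply Lemma~\ref{lemma:disc} to each realization of the sketch.
\end{proof}

\subsection{Why the Variance Does Not See the Gain}

The next bound covers very small sets. It also shows that the optimal worst-case root mean square error is $\Theta(K^{-1/2})$ for every $f\geq3$. Rank arguments of this kind have been used for restricted min-wise independent families \citep{ITT03}.

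\begin{theorem}\label{theo:mse}
If $D\geq2K+1$, every aligned sketch of length at most $K$ has a pair with $|A\cup B|\leq3$ and
\[
\E|\hat J-J|\geq\E(\hat J-J)^2\geq c/K.
\]
\end{theorem}
\begin{proof}
The first inequality holds because $|\hat J-J|\leq1$. Again assume the length is $K$. Fix an element $x$ and a set $Y$ of $2K$ other elements. For $y\in Y$, let $v_y\in\mathbb R^K$ have entries $K^{-1/2}\one\{h_k(\{x,y\})=h_k(\{x\})\}$. The Gram matrix $M$ of these vectors has a kernel of dimension at least $K$. Let $M^*$ have diagonal entries $1/2$ and off-diagonal entries $1/3$. Its eigenvalues are at least $1/6$, so $\|M-M^*\|_F^2\geq K/36$.

Fix a realization of the sketch, and let $\delta_{yz}$ be the largest $|\hat J-J|$ over pairs of non-empty subsets of $\{x,y,z\}$. Clearly $|M_{yy}-1/2|\leq\delta_{yy}$. For $y\neq z$, the map $h_k$ with uniform $k$ is $\delta_{yz}$-accurate on $\{x,y,z\}$. By Lemma~\ref{lemma:local}, all but a fraction $C\delta_{yz}$ of the $h_k$ are exact on the partition into singletons. For such $k$, the $k$-th entries of $v_y$ and $v_z$ are both non-zero if and only if $\{x\}$ is the winning block, that is, $h_k(\{x,y,z\})=h_k(\{x\})$. Hence $|M_{yz}-1/3|\leq C\delta_{yz}$.

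If every pair with $|A\cup B|\leq3$ has mean square error at most $\eta$, then $\E\delta_{yz}^2\leq49\eta$. Therefore $K/36\leq CK^2\eta$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{theo:main}]
Let $\ell=\log K$. Theorem~\ref{theo:mse} gives $\eps^*(K,f)\geq c/K$, as needed for $f=o(\log K)$. It also settles the case $f<100\ell$, where $L<5$.

Suppose $f\geq100\ell$, so that $L>4$. Put $j=\lceil2\ell/L\rceil$ and $r=j+1$. Then $r\leq\ell/2+2\leq4\ell\leq f$, and
\[
\frac f{2r}\geq\frac f{8\ell}\geq\Big(2+\frac f\ell\Big)^{1/2}=e^{L/2}.
\]
Consequently,
\[
2^{-r}f\binom{f-1}j=2^{-r}r\binom fr\geq\Big(\frac f{2r}\Big)^r\geq e^{rL/2}\geq Ke^{L/2}\geq4K.
\]
This is (\ref{eqn:cond}) with $n=f$. Since $j\leq1+2\ell/L$, Theorem~\ref{theo:lower} gives $\eps^*(K,f)\geq cK^{-1/2-C/L}$.
\end{proof}

\section{Practical Implementation}\label{sec:practice}

\subsection{The Cost of Densification}

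We assume constant-time access to the shared randomness. A round of Algorithm~\ref{alg:LOPH} costs $O(|A|)$. After $t\leq K$ rounds, a given bin is empty with probability $(1-t/K)^{|A|}$. The expected number of rounds is therefore at most
\[
1+\int_0^\infty\min\{1,Ke^{-t|A|/K}\}\,dt=1+\frac{K(1+\log K)}{|A|},
\]
and the expected time is $O(|A|+K\log K)$. The route of an element is specified by two numbers in $\Z_K$, so no permutation vector is generated.

\subsection{Using a 2-Universal Hash}

Our analysis takes the randomness of different elements to be independent. If only pairs with $|A\cup B|\leq f$ matter, we can first map $[D]$ into $f^2K$ cells by a 2-universal hash function, and run L-OPH on the cells. The map is injective on $A\cup B$ except with probability at most $1/(2K)$. So the bias is at most $1/(2K)$, the MAE bounds grow by at most this amount, and the size of the random tables does not depend on $D$.

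\section{Conclusion}

We have determined the best mean absolute error of $K$ aligned hash values, up to absolute constants in the prefactor and in the amount by which the exponent exceeds $1/2$. That excess is of order $1/\log(2+f/\log K)$. One circulant densification rule attains it for every $f$, and no collision estimator, biased or not, improves its order.

The gain has limits. It is asymptotic, and it grows with $\log K/\log f$, so it concerns very sparse data. It also comes from confining the variance to rare events, and Theorem~\ref{theo:mse} shows that this variance cannot be removed. Our upper and lower constants in the exponent do not agree, and finding the sharp constant remains open.

\begin{thebibliography}{99}

\bibitem[Bachrach and Porat(2010)]{BP10}
Y.~Bachrach and E.~Porat. Fast pseudo-random fingerprints. arXiv:1009.5791, 2010.

\bibitem[Bellare et~al.(1996)]{BCHKS96}
M.~Bellare, D.~Coppersmith, J.~H{\aa}stad, M.~Kiwi, and M.~Sudan. Linearity testing in characteristic two. \emph{IEEE Trans. Inform. Theory}, 42(6), 1996.

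\bibitem[Blum et~al.(1993)]{BLR93}
M.~Blum, M.~Luby, and R.~Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. Syst. Sci.}, 47(3), 1993.

\bibitem[Bonami(1970)]{Bonami70}
A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier}, 20(2), 1970.

\bibitem[Broder(1997)]{Broder97}
A.~Z. Broder. On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 1997.

\bibitem[Broder et~al.(2000)]{BCFM00}
A.~Z. Broder, M.~Charikar, A.~M. Frieze, and M.~Mitzenmacher. Min-wise independent permutations. \emph{J. Comput. Syst. Sci.}, 60(3), 2000.

\bibitem[Broder and Mitzenmacher(2001)]{BM01}
A.~Z. Broder and M.~Mitzenmacher. Completeness and robustness properties of min-wise independent permutations. \emph{Random Structures \& Algorithms}, 18(1), 2001.

\bibitem[Cranley and Patterson(1976)]{CP76}
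R.~Cranley and T.~N.~L. Patterson. Randomization of number theoretic methods for multiple integration. \emph{SIAM J. Numer. Anal.}, 13(6), 1976.

\bibitem[Dahlgaard et~al.(2017)]{DKT17}
S.~Dahlgaard, M.~B.~T. Knudsen, and M.~Thorup. Fast similarity sketching. In \emph{FOCS}, 2017.

\bibitem[Ertl(2017)]{Ertl17}
O.~Ertl. SuperMinHash -- a new minwise hashing algorithm for Jaccard similarity estimation. arXiv:1706.05698, 2017.

\bibitem[Goda and L'Ecuyer(2022)]{GL22}
T.~Goda and P.~L'Ecuyer. Construction-free median quasi-Monte Carlo rules for function spaces with unspecified smoothness and general weights. \emph{SIAM J. Sci. Comput.}, 44(4), 2022.

\bibitem[Itoh et~al.(2003)]{ITT03}
T.~Itoh, Y.~Takei, and J.~Tarui. On the sample size of $k$-restricted min-wise independent permutations and other $k$-wise distributions. In \emph{STOC}, 2003.

\bibitem[Janson(1988)]{Janson88}
S.~Janson. Some pairwise independent sequences for which the central limit theorem fails. \emph{Stochastics}, 23(4), 1988.

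\bibitem[Kang et~al.(2026)]{Kang26}
K.~Kang, A.~Hood, and B.~H.~W. Wong. Understanding circulant permutation to extend the CMinHash estimator. arXiv:2610.18551, 2026.

\bibitem[Kritzer et~al.(2019)]{KKNU19}
P.~Kritzer, F.~Y. Kuo, D.~Nuyens, and M.~Ullrich. Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension. \emph{J. Approx. Theory}, 240, 2019.

\bibitem[Li et~al.(2012)]{LOZ12}
P.~Li, A.~B. Owen, and C.-H. Zhang. One permutation hashing. In \emph{NIPS}, 2012.

\bibitem[Li et~al.(2019)]{LLZ19}
P.~Li, X.~Li, and C.-H. Zhang. Re-randomized densification for one permutation hashing and bin-wise consistent weighted sampling. In \emph{NeurIPS}, 2019.

\bibitem[Li and Li(2021a)]{CMH}
X.~Li and P.~Li. C-MinHash: Rigorously reducing $K$ permutations to two. arXiv:2109.03337, 2021.

\bibitem[Li and Li(2021b)]{COPH}
X.~Li and P.~Li. C-OPH: Improving the accuracy of one permutation hashing (OPH) with circulant permutations. arXiv:2111.09544, 2021.

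\bibitem[O'Donnell(2014)]{ODonnell14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Owen(1992)]{Owen92}
A.~B. Owen. A central limit theorem for Latin hypercube sampling. \emph{J. Roy. Statist. Soc. B}, 54(2), 1992.

\bibitem[Shrivastava(2017)]{Shrivastava17}
A.~Shrivastava. Optimal densification for fast and accurate minwise hashing. In \emph{ICML}, 2017.

\bibitem[Shrivastava and Li(2014)]{SL14}
A.~Shrivastava and P.~Li. Improved densification of one permutation hashing. In \emph{UAI}, 2014.

\end{thebibliography}

\end{document}
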